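# The Arithmetic Complexity of Systems of Algebraic Monotonic Relations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let the plane be ordered coordinatewise. A *complete increasing curve* is a maximal totally ordered subset $\Gamma$ of the plane. It may contain horizontal and vertical segments, and it is the generalized derivative of a closed proper convex function $f$ on the line. Exchanging the coordinates gives the *inverse* curve, which corresponds to the conjugate function $f^*$.

Let $\Gamma_1,\dots,\Gamma_N$ be such curves, with domains $I_i$, ranges $I_i^*$ and integrals $f_i$. Let $K$ be a subspace of $\mathbb R^N$ and $K^*$ its orthogonal complement. Following Minty's work on networks [2], Rockafellar [1] studied three problems.

**(A)** Find $x\in K$ and $y\in K^*$ with $(x_i,y_i)\in\Gamma_i$ for all $i$.

**(B)** Minimize $\sum f_i(x_i)$ over $x\in K$ with $x_i\in I_i$.

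**(B\*)** Minimize $\sum f_i^*(y_i)$ over $y\in K^*$ with $y_i\in I_i^*$.

He proved that $(x,y)$ solves (A) if and only if $x$ solves (B) and $y$ solves (B\*). He also proved that each problem is solvable exactly when both programs are feasible [1, Theorems 1–3]. Problem (B) includes every separable convex program with linear constraints. Bounds and right-hand sides are carried by vertical parts of the curves, so that $K$ reflects only the constraint matrix.

The duality theory of linear programming thus holds for arbitrary curves. We ask how much of its computational theory holds as well.

Call (A) a *polygonal system* if each curve consists of finitely many segments and two rays of slope 1. Such a system is always solvable. When $K$ comes from a network or an integer matrix, it can be solved in a polynomial number of arithmetic operations that does not depend on the coordinates of the vertices [4, 5]. For other curves the solution is usually irrational, and some dependence on the accuracy is unavoidable. The general polynomial methods use a number of operations at least proportional to the number of digits required. We show that for algebraic curves the square of the *logarithm* of that number suffices. No uniqueness, strict convexity or nondegeneracy is assumed.

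Fix $R\ge 4\varepsilon>0$ and put
$$G_i=\Gamma_i\cap[-R,R]^2,\qquad \ell=\log\log(R/\varepsilon).$$
Logarithms in operation counts are to the base 2. An *$\varepsilon$-solution* is a pair $x\in K$, $y\in K^*$ such that each $(x_i,y_i)$ is within $\varepsilon$ of $G_i$ in the maximum norm. An *arithmetic operation* is an exact addition, subtraction, multiplication, division or comparison.

Let $G$ be a compact arc of a complete increasing curve, and let $D\ge1$. We call $G$ *$(m,D)$-regular* if it lies over an interval $[z_0,z_s]$ and there is a set $Z=\{z_0<\dots<z_s\}$ with the following two properties, where $t(x)=\operatorname{dist}(x,Z)$.

1. Over each interval $(z_{j-1},z_j)$, the arc is the graph of a function $\gamma$. This function is either constant, or of class $C^2$ with
$$\gamma'>0,\qquad t\,|\gamma''|\le D\gamma'. \tag{1.1}$$
2. Define the *energy* by $e=t^2\gamma'$ off $Z$ and $e=0$ on $Z$. Then $[z_0,z_s]$ is divided into at most $m$ closed intervals, the *cells*, on each of which $t$ is affine and $e$ is monotone.

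For example, every arc with $\gamma'(x)=c|x|^\alpha$, $c>0$, is $(8,\max(1,|\alpha|))$-regular. This covers power laws, the costs $x\log x$ and $-\log x$, and the inverse of the exponential curve. We regard $Z$ and the cells as given. A *curve operation* finds the part of $G$ over a given $x$, evaluates $\gamma'(x)$, or solves $e(x)=\text{const.}$ in a cell.

**THEOREM 1.** (Reduction Theorem.) *Let $K$ be any subspace. Suppose that (A) has a solution with all coordinates in $[-R,R]$, and that each $G_i$ or its inverse is $(m,D)$-regular. Then an $\varepsilon$-solution can be found by solving*
$$O\big(N\log^2(2ND)\cdot\ell\big)$$
*polygonal systems over the same $K$, each with $\operatorname{poly}(N,m,D)$ vertices. The remaining work consists of $\operatorname{poly}(N,m,D)\,\ell^2$ arithmetic operations, square roots and curve operations.*

No condition number of $K$ or of the solution enters these bounds.

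Call a curve *algebraic of complexity $d$*, where $d\ge2$, if it is given by a Boolean formula in at most $d$ polynomial inequalities of degree at most $d$ with integer coefficients. Write $\langle A\rangle$ for the binary length of an integer matrix $A$.

**THEOREM 2.** (Approximation Theorem.) *Let $K$ be the null space of an integer matrix $A$, and let the curves be algebraic of complexity $d$.*

(a) *If $R$ and $\varepsilon$ are rational and (A) has a solution with all coordinates in $[-R,R]$, an $\varepsilon$-solution can be found in $\operatorname{poly}(N,d,\langle A\rangle)\,\ell^2$ arithmetic operations, whatever the coefficients of the curves.*

(b) *If (A) is solvable and a bound $L\ge2$ on the bit length of those coefficients is given, a pair within $2^{-b}$ of an exact solution can be found in $\operatorname{poly}(N,d,\langle A\rangle)\log^2(L+b)$ arithmetic operations.*

For networks, including traffic networks with several commodities, $\langle A\rangle$ is polynomial in $N$ and drops out.

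At least $\log b-O(1)$ operations are needed in (b). To see this, take $N=1$, $K=\mathbb R$ and the curve $y=x|x|-2$. After $T$ operations, every number computed is a fraction with denominator at most $2^{O(2^T)}$, and so its distance from $\sqrt2$ is at least $2^{-O(2^T)}$. We do not close the gap between $\log b$ and $\log^2b$.

By Theorem 2, exponentially many digits cost only polynomially many operations. This is enough to answer exact questions. Recall that PosSLP is the problem of deciding whether an integer, built from 1 by a given sequence of additions, subtractions and multiplications, is positive [14].

**THEOREM 3.** (Decision Theorem.) *Let $K$ and the curves be as in Theorem 2. Let a given $L\ge2$ bound the bit length of their coefficients and of a rational number $c$. Whether (A) has a solution with $x_1\ge c$ can be decided exactly in $\operatorname{poly}(N,d,\langle A\rangle)\log^2L$ arithmetic operations. With $d$ written in unary, this problem belongs to $\mathrm P^{\mathrm{PosSLP}}$.*

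**THEOREM 4.** (Completeness Theorem.) *PosSLP reduces in polynomial time to the problem of Theorem 3. This holds even for networks in which every $f_i$ is linear, a positive multiple of $x^2$, or $|x|^3/3$. The two problems are therefore equivalent under polynomial-time Turing reductions.*

Our operation counts treat numbers as exact, and those numbers may be very long. No improvement in the number of bit operations is claimed.

Bounds independent of costs and right-hand sides go back to Tardos [3] for linear programs. Végh [4] obtained one for quadratic network flows. Cui, Li and Miao [5] recently obtained one for separable quadratic programs with any integer matrix. We use their theorem to solve the polygonal systems in Theorems 2 and 3; for ordinary networks Végh's is enough.

Hochbaum [6] showed that no such bound exists for cubic costs, using Renegar's lower bound of order $\ell$ for root finding [7]. The scaling methods of Hochbaum and Shanthikumar [8] and of Karzanov and McCormick [9] have bounds that grow with $\log(R/\varepsilon)=2^\ell$, as do path-following methods [10]. Renegar's general algorithm [11] is linear in $\ell$ but exponential in $N$. To our knowledge, no bound polynomial in both $N$ and $\ell$ was known, even for networks with cubic costs.

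Newton's method for monotone relations [12] converges quadratically near a sufficiently regular solution, and our long step is a relative of it. Here the solution may be degenerate. The main point is that quadratic convergence can be interrupted near at most $N$ levels of accuracy, one for each curve. The idea of isolating a few critical levels and jumping between them appears in the work of Vavasis and Ye on linear programming [13].

The use of fast convergence to place exact questions in $\mathrm P^{\mathrm{PosSLP}}$ follows [14, 15]. Tarasov and Vyalyi [16] proved that semidefinite feasibility is PosSLP-hard.

Section 2 treats a single curve. Section 3 derives Theorem 1 from two theorems about individual steps. Algebraic curves are treated in Section 4, and Theorem 4 is proved in Section 5.

## 2. Polygonal Approximation of an Increasing Curve

For points $p=(x,y)$ and $q=(x',y')$, put
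$$[p,q]=(x-x')(y-y').$$
This is nonnegative when $p$ and $q$ are comparable. Moreover,
$$[p,q]\ge[w,q]\quad\text{if } p\le w\le q \text{ or } p\ge w\ge q. \tag{2.1}$$

Throughout this section $G\subset[-R,R]^2$ is an $(m,D)$-regular arc. Attach rays of slope 1 to its ends to obtain a complete increasing curve $\hat G$. The *defect* of a point $p$ is
$$v(p)=\sup_{q\in\hat G}\,(-[p,q]).$$
This is Fitzpatrick's function [17] of $\hat G$, less the product $xy$.

When $e(x)>0$, let $H(x)$ be the closed interval with center $x$ and radius $t(x)/(4D)$. Any use of $H(x)$ presupposes $e(x)>0$.

**LEMMA 1.** *For $\xi\in H(x)$,*
$$\tfrac34\le \frac{t(\xi)}{t(x)}\le\tfrac54,\qquad \tfrac12\le\frac{\gamma'(\xi)}{\gamma'(x)}\le2,\qquad \tfrac13\le\frac{e(\xi)}{e(x)}\le3,\qquad |\gamma''(\xi)|\le\frac{2D\gamma'(x)}{t(x)}.$$
*If $w=(x,\gamma(x))$ and $q\in G$ does not lie over $H(x)$, then*
$$[w,q]\ge e(x)/(32D^2). \tag{2.2}$$
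*Finally, $e\le 8DR\,t$ everywhere, and so $e$ is continuous.*

PROOF. The first estimate holds because $t$ is 1-Lipschitz. By (1.1), $|\gamma''/\gamma'|\le 4D/(3t(x))$ on $H(x)$. Hence $\gamma'(\xi)/\gamma'(x)$ lies between $\exp(-1/3)$ and $\exp(1/3)$, and the other three estimates follow.

Over each half of $H(x)$, the function $\gamma$ rises by at least $\gamma'(x)t(x)/(8D)$. This gives (2.2). Since the total rise is at most $2R$, it also gives $\gamma'(x)t(x)\le8DR$. ∎

Choose finitely many points of $G$, called *nodes*. They always include the lowest and highest points over each end of a cell, and the two ends of $G$. The nodes cut $\hat G$ into arcs. The rays and the horizontal and vertical arcs are called *straight*, and we leave them unchanged. Every other arc lies over part of one cell. We replace it in one of two ways:

- by its *chord*; or
- by its *elbow*, which consists of a vertical segment through the end where $t$ is smaller and a horizontal segment through the other end.

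The result is a polygonal complete increasing curve $P$.

An arc of $\hat G$ together with its replacement will be called a *piece*. The *error* of the piece is the maximum of $-[p,q]$, for $p$ on the replacement and $q$ on the arc. Straight pieces have error 0. Points of different pieces are separated by a node and are therefore comparable. Thus, for a piece of error at most $\eta$,
$$v(p)\le\eta\ \text{ for } p \text{ on its replacement},\qquad [p,q]\ge-\eta\ \text{ for } q \text{ on its arc and all } p\in P. \tag{2.3}$$

**LEMMA 2.** (a) *A piece with end nodes $u,w$ has error at most $[u,w]$.*

(b) *An elbow has error at most the maximum of $e$ over its piece.*

(c) *A chord lying over a subinterval of $[x-h,x+h]\subset H(x)$ has error at most $D^2h^4\gamma'(x)/(2t(x)^2)$.*

PROOF. (a) The piece lies in the rectangle with opposite corners $u$ and $w$.

(b) By symmetry, suppose that the piece lies over $[x_0,x_1]$ and that $t$ increases there. Let $e\le E$ on this interval. For $p$ on the elbow and $q=(\xi,\gamma(\xi))$ with $\xi>x_0$,
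$$-[p,q]\le(\xi-x_0)\big(\gamma(x_1)-\gamma(\xi)\big)\le t(\xi)\int_{t(\xi)}^\infty \frac{E}{\tau^2}\,d\tau=E .$$

(c) By Lemma 1, the chord has slope $s\ge\gamma'(x)/2$, and its vertical distance from the arc is at most $\Delta=Dh^2\gamma'(x)/t(x)$. If the abscissas of $p$ and $q$ differ by $a$, then
$$[p,q]\ge sa^2-|a|\Delta\ge-\Delta^2/(4s).$$
This gives the stated bound. ∎

Put
$$B=4000N^2D^2 .$$
Let $p=(x,y)$ be a point and let $0<\nu\le\mu$. A *model for $(p,\mu,\nu)$* is a curve $P$ constructed as follows.

1. In each cell where $e$ takes the value $\nu$, place a node at one such point. Do the same for the value $B\nu$.
2. If $x\in[z_0,z_s]$ and $e(x)\ge B\mu^2/(3\nu)$, put $h=7\sqrt{N\mu/\gamma'(x)}$ and place nodes over $x\pm h$. The interval $[x-h,x+h]$ is the *window*. Otherwise there is no window.
3. Add any further nodes desired. Use chords over the window, and elbows for all other pieces that are not straight.

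The window lies in $H(x)$, because $e(x)\ge B\mu/3\ge784ND^2\mu$. By Lemma 2(c), every chord has error at most
$$2401N^2D^2\mu^2/(2e(x))\le\nu. \tag{2.4}$$

On each piece, either $e\le\nu$ throughout or $e\ge\nu$ throughout, and likewise for $B\nu$. Call a piece *safe* if it is straight, or is a chord, or has $e\le B\nu$ throughout. A safe piece has error at most $B\nu$.

In the next two lemmas, $P$ is a model for $(p,\mu,\nu)$, the point $\bar p=(\bar x,\bar y)$ lies on $G$, and $\bar e=e(\bar x)$. We assume that
$$v(p)\le\mu,\qquad [p,\bar p]\le(N-1)\mu. \tag{2.5}$$

**LEMMA 3.** *If $\bar e\ge B\mu^2/\nu$, there is a window, $\bar x$ is interior to it, and both of its end nodes $w$ satisfy $[w,\bar p]\ge2N\mu$.*

PROOF. Put $a=\sqrt{3N\mu/\gamma'(\bar x)}$. Since $\bar e\ge B\mu\ge192ND^2\mu$, the points $\bar x\pm2a$ belong to $H(\bar x)$.

Suppose that $x\ge\bar x+2a$. Apply $v(p)\le\mu$ to the point of $G$ over $\bar x+a$. This gives
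$$y-\bar y\ge\tfrac12\gamma'(\bar x)a-\frac{\mu}{x-\bar x-a}.$$
Multiplying by $x-\bar x$ yields $[p,\bar p]\ge3N\mu-2\mu$, contrary to (2.5). The case $x\le\bar x-2a$ is symmetric.

Hence $|x-\bar x|<2a$. By Lemma 1, $e(x)\ge\bar e/3$, so there is a window. Also
$$2a\le\sqrt{24N\mu/\gamma'(x)}\le5h/7.$$
Each end of the window is therefore at least $2h/7$ from $\bar x$, and
$$[w,\bar p]\ge\tfrac12\gamma'(x)(2h/7)^2=2N\mu. \qquad ∎$$

**LEMMA 4.** *Suppose that one of the following holds:*

(a) $\bar e<\nu$;

(b) $\bar e\ge B\mu^2/\nu$;

(c) *$\bar e>0$, and every piece lying over some $\xi$ with $\bar x\in H(\xi)$ has error at most $\nu$.*

*Then $[p^\circ,\bar p]\ge-\nu$ for all $p^\circ\in P$. If $p^\circ\in P$ and $[p^\circ,\bar p]\le N\nu$, then $v(p^\circ)\le B\nu$. In cases (a) and (b), every piece containing such a $p^\circ$ is safe.*

PROOF. In each case $\bar p$ belongs to a piece of error at most $\nu$. In case (a) this follows from Lemma 2(b) and (2.4), in case (b) from Lemma 3 and (2.4), and in case (c) by taking $\xi=\bar x$. The first assertion now follows from (2.3).

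Let $[p^\circ,\bar p]\le N\nu$. In case (b), Lemma 3 and (2.1) place $p^\circ$ strictly between the end nodes of the window. Every piece containing it is then a chord.

In the other cases, suppose that $p^\circ$ is on a piece that is not safe. Then $e\ge B\nu$ on that piece. We claim that the piece lies over some $\xi$ with $\bar x\in H(\xi)$. If it contains $\bar p$, take $\xi=\bar x$. Otherwise one of its end nodes $w$ lies between $\bar p$ and $p^\circ$, so that
$$[w,\bar p]\le N\nu<B\nu/(32D^2).$$
By (2.2), the abscissa of $w$ serves as $\xi$.

It follows that $\bar e\ge B\nu/3$, which is impossible in case (a). In case (c) the piece has error at most $\nu$. In all cases (2.3) gives $v(p^\circ)\le B\nu$. ∎

## 3. The Basic Theorems

Assume the hypotheses of Theorem 1. We apply Section 2 to each $G_i$, exchanging the two coordinates when it is the inverse that is regular. The exchange preserves the order, the form $[\cdot,\cdot]$ and the defect $v_i$.

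Write an element of $K\times K^*$ as $p=(p_1,\dots,p_N)$, with $p_i=(x_i,y_i)$. Fix a solution $\bar p$ with $\bar p_i\in G_i$, and let $\bar e_i$ be the energy at $\bar p_i$. These quantities are used only in the analysis. Orthogonality gives
$$\sum_i[p_i,\bar p_i]=0\qquad\text{for all }p\in K\times K^*. \tag{3.1}$$

Call $p\in K\times K^*$ *$\mu$-accurate* if $v_i(p_i)\le\mu$ for all $i$. Every term of (3.1) is then at least $-\mu$, so (2.5) holds for every $i$.

Suppose that $P_i$ is a model for $(p_i,\mu,\nu)$, for each $i$. By *solving the models* we mean finding $p'\in K\times K^*$, together with an edge or ray of each $P_i$ that contains a point $p_i^\circ$, such that
$$\sum_i[p_i^\circ,\bar p_i]\le\nu,\qquad v_i(p_i')\le v_i(p_i^\circ)+\nu. \tag{3.2}$$
The polygonal system $P_1,\dots,P_N$ is solvable by [1, Theorem 3], because all its domains and ranges are $\mathbb R$. By (3.1), any solution $p'$ satisfies (3.2) with $p^\circ=p'$. The slack in (3.2) is there to allow rounding in Section 4.

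A *long step of length $k\ge1$* starts from a $\mu$-accurate $p$ and solves the models with
$$\nu=2^{-k}\mu/(2B)$$
and no further nodes. It *succeeds* if all the edges and rays found belong to safe pieces. Success can be recognized without knowing $\bar p$.

**THEOREM 5.** *If a long step of length $k$ succeeds, then $p'$ is $2^{-k}\mu$-accurate. The step succeeds unless, for some $i$,*
$$2^{-k}\mu/(2B)\le\bar e_i<2B^2\,2^k\mu. \tag{3.3}$$

PROOF. On success, (2.3) and (3.2) give $v_i(p_i')\le B\nu+\nu\le2^{-k}\mu$.

If (3.3) holds for no $i$, every index falls under case (a) or (b) of Lemma 4. Each term of the sum in (3.2) is then at least $-\nu$, and hence at most $N\nu$. By Lemma 4, all the pieces found are safe. ∎

The next theorem provides a *short step*, which works at every level.

**THEOREM 6.** *From a $\mu$-accurate $p$ with $\mu\le R^2$, one can find a $\mu/2$-accurate point by solving $O(\log\log(BR^2/\mu))$ sets of models. Each model has $O(mB^2\log B)$ nodes.*

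PROOF. Put $\nu=\mu/(4B)$. We first locate $\bar x_i$ roughly, by a binary search carried out in all cells of all curves at once.

In a given cell, let $J$ be the interval on which $e\ge\nu$, and ignore the cell if $J$ is empty. Use $t$ as the coordinate on $J$. By Lemma 1, $\nu/(8DR)\le t\le R$ there. List in order the ends of $J$ and the points of $J$ with $t=R2^{-j}$, $j$ an integer. The list has $O(\log(BR^2/\mu))$ entries, and consecutive entries have ratio at most 2.

In one round, we solve models for $(p_i,\mu,\mu)$. For every list with more than two entries, a middle entry is used as a further node $w$. We then keep the half of the list that lies on the same side of $w$ as the edge or ray containing $p_i^\circ$. The middle entry is kept too.

In these models, $\bar p_i$ belongs to a piece of error at most $B\mu$. Indeed its piece is safe if $\bar e_i<B\mu$, and Lemma 3 applies otherwise. By (2.3) and (3.2),
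$$[p_i^\circ,\bar p_i]\le NB\mu .$$

Suppose that $\bar x_i\in J$ lies on the discarded side of $w$. Let $\bar t$ and $\tau$ be the values of $t$ at $\bar p_i$ and $w$. Since $\gamma'\ge\nu/t^2$ on $J$, (2.1) gives
$$\nu\Big(\frac{\tau}{\bar t}+\frac{\bar t}{\tau}-2\Big)\le[w,\bar p_i]\le NB\mu .$$
Thus $\bar t$ and $\tau$ differ by a factor of at most $4NB^2+2\le B^3$.

By induction on the rounds, if $\bar x_i\in J$, then $\bar t$ lies between the ends of the current list or within a factor $B^3$ of the nearer end. After $O(\log\log(BR^2/\mu))$ rounds, each list has at most two entries. Let $\tau$ now denote one of them. Then
$$\tau/(2B^3)\le\bar t\le2B^3\tau\qquad\text{if }\bar x_i\in J. \tag{3.4}$$

Finally, we solve models for $(p_i,\mu,\nu)$ with the following further nodes. For each list, take the interval $(z_{j-1},z_j)$ containing $J$. In it, place a node wherever $t$ lies in $[\tau/(4B^3),\,4B^3\tau]$ and equals $\tau$ times an integer power of $1+B^{-2}$.

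An index not covered by case (a) or (b) of Lemma 4 satisfies $\nu\le\bar e_i<4B^2\mu$, so (3.4) holds for one of its lists. We check case (c) for such an index. If $\bar x_i\in H(\xi)$, then Lemma 1 gives
$$\tau/(3B^3)\le t(\xi)\le3B^3\tau,\qquad e(\xi)\le3\bar e_i.$$
A piece lying over $\xi$ therefore has width at most $B^{-2}t(\xi)$. By Lemmas 1 and 2(a), its error is at most
$$2B^{-4}e(\xi)\le24\mu/B^2\le\nu .$$

Lemma 4 now applies to every index. As in Theorem 5, we get $[p_i^\circ,\bar p_i]\le N\nu$, and hence $v_i(p_i')\le2B\nu=\mu/2$. ∎

PROOF OF THEOREM 1. We first show that a $\mu$-accurate $p$ is a $3\sqrt{N\mu}$-solution. The line of slope $-1$ through $p_i$ meets $\hat G_i$ at a point $q$, and $q$ is within $\sqrt\mu$ of $p_i$. Suppose that $q$ is on a ray, at distance $r>\sqrt\mu$ from its initial point. Then
$$(r-\sqrt\mu)^2\le[p_i,\bar p_i]\le N\mu.$$
In every case, therefore, $p_i$ is within $2\sqrt\mu+\sqrt{N\mu}$ of $G_i$.

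Since $|x-y|\le2R$ on $\hat G_i$, the point $p=0$ is $R^2$-accurate. We maintain an $R^22^{-n}$-accurate point and a length $k$. Start with $n=0$ and $k=1$, and repeat the following until $n\ge n^*=\lceil\log(9NR^2/\varepsilon^2)\rceil$.

> Try a long step of length $k$. If it succeeds, accept the new point, add $k$ to $n$, and double $k$. If it fails and $k>1$, halve $k$. If it fails and $k=1$, take a short step and add 1 to $n$.

Put $\beta=\log(2B^2)$, and put $n_i=\log(R^2/\bar e_i)$ whenever $\bar e_i>0$. By Theorem 5, a failure of length $k$ can occur only when
$$|n-n_i|\le k+\beta\quad\text{for some } i.$$
In particular, there are at most $N(2\beta+3)$ short steps.

Between two consecutive successes of the same length $k$ there is a failure of length $2k$. Select one such failure for each consecutive pair. The selected failures occur at values of $n$ at least $k$ apart, so there are at most $N(5+2\beta/k)$ of them.

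The first trial of length $k$ is preceded by successes of lengths $1,2,\dots,k/2$. Hence $k\le n^*$ in every trial. Summing over the powers of two, we find $O(N(\log n^*+\beta))$ successes. The number of halvings is no larger.

By Theorem 6, each short step uses $O(\ell+\log\beta)$ polygonal systems. The total is thus $O(N\beta^2\ell)$, as asserted.

The lists in Theorem 6 need not be written out. Their ranges of exponents, and any one entry, can be computed from repeated squares in $O(\ell+\log\beta)$ operations. All the other work takes $\operatorname{poly}(N,m,D)$ operations per system. ∎

## 4. Algebraic Curves

We use the following known results.

**(I)** Consider a first-order formula over the reals with a bounded number of variables and with length and degrees at most $n$. Its quantifiers can be eliminated in $\operatorname{poly}(n)$ arithmetic operations. If it defines a finite set of numbers, these can be listed and ordered within the same bound. Each is then represented by a polynomial and the signs of its derivatives [18, Chapters 10, 11 and 14].

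**(II)** If such a formula defines a single number in $[-R,R]$, that number can be approximated within $\zeta<R$ in $\operatorname{poly}(n)\log\log(3+R/\zeta)$ arithmetic operations [11].

**(III)** Let a nonempty closed set $E\subset[0,\infty)$ be defined by a formula with at most two blocks of quantifiers and $O(N)$ variables. Suppose that the degrees are at most $\operatorname{poly}(d)$ and that the coefficients are integers of at most $\lambda$ bits. Then $\min E$ is zero or lies between $2^{-T}$ and $2^T$, where $T=\lambda d^{O(N^2)}$. This follows from the coefficient bounds for quantifier elimination [18, Theorem 14.16] and Cauchy's bound on roots.

**(IV)** A separable convex quadratic program with rational data and constraints $Ax=a$, $x\ge0$, where $A$ is integral, can be solved in a number of arithmetic operations polynomial in the dimensions and $\langle A\rangle$ [5]. For flow problems this is Végh's theorem [4].

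**LEMMA 5.** *If $\Gamma$ is algebraic of complexity $d$ and $G=\Gamma\cap[-R,R]^2$ is nonempty, then $G$ is $(m,D)$-regular with $m,D\le\operatorname{poly}(d)$. The set $Z$ and the cells can be found in $\operatorname{poly}(d)$ arithmetic operations, in the representation of (I).*

PROOF. Let $F$ be the square-free part of the product of the nonconstant polynomials describing $\Gamma$. Its degree $n$ is at most $d^2$. It vanishes on $\Gamma$, because $\Gamma$ has no interior.

Write $F=F_0(x)F_1(y)F_2(x,y)$, where $F_2$ has no nonconstant factor in one variable alone. Put
$$W=F_0\cdot\operatorname{Res}_y\big(F_1F_2,\partial_y(F_1F_2)\big)\cdot\operatorname{Res}_y(F_2,\partial_xF_2),$$
omitting a resultant whose first argument is constant. Then $W$ is a nonzero polynomial in $x$ of degree $O(n^2)$. Let $Z$ consist of the extreme abscissas of $G$ and of those real parts of complex zeros of $W$ that lie between them.

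All vertical segments of $G$ lie over $Z$. Near any other abscissa $x$, the arc is the graph of a simple root $\gamma$ of $F_1F_2$. This root extends holomorphically to the open disk with center $x$ and radius $t(x)$, since $W$ has no zero there.

If $\gamma$ is a root of $F_1$, it is constant. Otherwise $\gamma'=-\partial_xF_2/\partial_yF_2$ has no zero in the disk. If $\gamma'$ is constant, (1.1) is clear. If it is not, it takes each value $c$ at most $n^2$ times. This is Bézout's theorem applied to $g$ and $\partial_xg+c\,\partial_yg$, where $g$ is the irreducible factor that vanishes on the graph.

By Bloch's theorem, the image of the disk under a holomorphic logarithm of $\gamma'$ contains a disk of radius $\kappa\,t(x)|\gamma''(x)|/\gamma'(x)$, with an absolute constant $\kappa>0$. The image cannot contain $n^2+1$ points that differ by multiples of $2\pi i$. Hence (1.1) holds with $D=O(n^2)$.

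Finally, on each half of an interval of $Z$, the function $e$ is defined by a formula with a bounded number of variables and size $\operatorname{poly}(d)$. By (I), it has $\operatorname{poly}(d)$ intervals of monotonicity, and these can be computed. ∎

PROOF OF THEOREM 2(a). We run the algorithm of Section 3 and keep the current point $p$ rational.

Each vertex of a model is obtained from rational numbers by a bounded number of algebraic constructions. These give, in turn, a point of $Z$, an end of a cell, a level point of $e$, a grid point or an end of the window, and an ordinate. By (I), the models and their safe pieces can be determined exactly. The degrees do not accumulate, because every step starts again from a rational $p$.

To solve models for $(p_i,\mu,\nu)$, use (II) to approximate all coordinates of their vertices within
$$\zeta=\nu/(21N^2R).$$
Clip the approximations to $[-R,R]$, and restore monotonicity by taking running maxima. The errors remain at most $\zeta$. Attach rays of slope 1, and let $p'$ be an exact rational solution of the resulting polygonal system. Let $p_i^\circ$ be the point in the corresponding position on the corresponding edge or ray of the exact model. It is within $\zeta$ of $p'_i$.

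We check (3.2). Every term $[p_i',\bar p_i]$ is at least $-4R^2$. If $p_i'$ is at distance $r\ge\zeta$ along a ray, its term is at least $(r-\zeta)^2$. By (3.1), all coordinates of $p'$ are therefore at most $4NR$ in absolute value.

Now let $q=\bar p_i$, or let $q$ be a point of $\hat G_i$ with $[p_i',q]<0$. The coordinates of $q$ differ by at most $2R$, so they are at most $6NR$ in absolute value. Consequently
$$\big|[p_i',q]-[p_i^\circ,q]\big|\le21NR\zeta=\nu/N,$$
and both parts of (3.2) follow.

Throughout the algorithm $\nu\ge R^22^{-2n^*}/(4B)$. Each approximation thus costs $\operatorname{poly}(N,d)\,\ell$ operations.

It remains to solve a rational polygonal system. Its functions $f_i$ are finite and piecewise quadratic. If $s_0<\dots<s_k$ are the breakpoints of $f_i$, substitute
$$x_i=s_0-\xi_0+\xi_1+\dots+\xi_{k+1},\qquad \xi_j\ge0,\qquad \xi_j\le s_j-s_{j-1}\ \ (1\le j\le k).$$
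Charge to each $\xi_j$ the increment of $f_i$ along its own interval. By convexity, this turns (B) into an equivalent separable quadratic program.

The matrix of that program consists of repeated or negated columns of $A$, together with rows and slack columns for the bounds. So (IV) applies. It applies also to (B\*), because $K^*$ is the null space of an integer matrix of length $\operatorname{poly}(N,\langle A\rangle)$. By [1, Theorem 1], the two optimal vectors together solve the system. For a network, one may instead obtain $y$ from $x$ by a shortest path computation. ∎

PROOF OF THEOREM 2(b). Apply (III) to the set of $r$ for which (A) has a solution of norm at most $r$. This gives an admissible $R\ge4$.

Next consider the set of $\varepsilon\in[0,1]$ for which some $\varepsilon$-solution is at distance at least $2^{-b}$ from every exact solution in the box. This set is compact and does not contain 0. A second application of (III) gives a positive $\varepsilon$ below all its elements, with
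$$\ell=O\big(N^2\log d+\log(L+b+\langle A\rangle)\big). \tag{4.1}$$
We may take $R$ and $\varepsilon$ of the form $2^{\pm2^j}$ and compute them by squaring. Part (a) now gives the result. ∎

PROOF OF THEOREM 3. If $\Gamma_1$ has no point with $x\ge c$, the answer is negative. Otherwise, let (A′) be the system in which $\Gamma_1$ is replaced by the complete increasing curve
$$\{(x,y)\in\Gamma_1: x\ge c\}\ \cup\ \{(c,y): y\le y'\text{ for some }(c,y')\in\Gamma_1\}.$$
This curve is algebraic of complexity $\operatorname{poly}(d)$, with coefficients of $L\operatorname{poly}(d)$ bits.

Suppose that (A) has a solution $(\bar x,\bar y)$ with $\bar x_1\ge c$. It also solves (A′). We claim that if $(x,y)$ solves (A) and $(x',y')$ solves (A′), then $(x',y)$ solves (A).

By [1, Theorem 1], the solution set of each system is a Cartesian product. Hence $(x',\bar y)$ solves (A′). The relation $(x_1',\bar y_1)\in\Gamma_1$ is then clear unless $x_1'=c<\bar x_1$. In that case $\bar y_1\le s$ for some $(c,s)\in\Gamma_1$, while monotonicity gives $\bar y_1\ge s$. So $(x',\bar y)$ solves (A), and the product property proves the claim.

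Now use (III) three times, as in the preceding proof, to choose $R$, $\eta$ and $\varepsilon\le\eta$ with the following properties.

1. If the answer is positive, some solution with $x_1\ge c$ has all coordinates in $[-R,R]$.
2. If the answer is negative, (A) has no $\eta$-solution with $x_1\ge c-\eta$.
3. If the answer is positive, and $(x,y)$ and $(x',y')$ are $\varepsilon$-solutions of (A) and (A′), then $(x',y)$ is an $\eta$-solution of (A).

For property 2, the tolerances in $[0,1]$ at which it fails form a compact set that excludes 0. For property 3, the same is true of the tolerances at which some $(x_i',y_i)$ can be at distance at least $\eta$ from $G_i$, by the claim. The three numbers depend only on $N$, $d$, $L$ and $\langle A\rangle$, and (4.1) holds with $b=0$.

Run the algorithm of Theorem 2(a) on both systems, and answer no if either run breaks down or exceeds its bound. Otherwise, answer yes exactly when $(x',y)$ is an $\eta$-solution of (A) with $x_1'\ge c-\eta$. This can be tested by (I), and the three properties show that the answer is correct.

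A Turing machine can simulate the computation by storing numerators and denominators as straight-line programs. Each comparison then takes a bounded number of PosSLP queries [14]. ∎

## 5. Networks That Perform Arithmetic

PROOF OF THEOREM 4. We first put an instance of PosSLP into layered form.

Replace its output $M$ by $2M-1$, so that the output is nonzero. Represent every intermediate value as a difference of two positive integers, starting from $1=2-1$. We obtain positive integers $g_0=1,g_1,\dots,g_n$, each after the first being a sum or product of earlier ones. The task is to find the sign of a specified nonzero difference of two of them.

For $0\le j\le n$, let
$$w^{(j)}=(g_0,\dots,g_j,1,\dots,1)\in\mathbb Z^{n+1}.$$
Since $w_0=1$, each coordinate of $w^{(j)}$ is a sum of at most two products of pairs of coordinates of $w^{(j-1)}$. The final difference is likewise a quadratic form in $w^{(n)}$. Moreover,
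$$8w_aw_b=4(w_a+w_b)^2-(2w_a)^2-(2w_b)^2 .$$
Take as one layer the positive numbers $w_a^{(j)}+w_b^{(j)}$, with $a=b$ allowed. Each of them is a linear combination of the squares in the previous layer.

Clearing the denominator 8 only multiplies each layer by a positive constant. We thus obtain, in polynomial time, layers $V_0=\{o\},V_1,\dots,V_r=\{\omega\}$ and integer weights $c_{vw}$ such that
$$\alpha_o=1,\qquad \alpha_v=\sum_{w\in V_{j-1}}c_{vw}\alpha_w^2\quad(v\in V_j).$$
Here $\alpha_v>0$ for $v\ne\omega$, and $\alpha_\omega$ is a nonzero integer whose sign is wanted.

Put $k$ further layers $V_{-k},\dots,V_{-1}$ in front. Each has one element, joined to the next layer with weight 1. Let $C$ be an integer at least twice the sum of the absolute weights incident with any one element.

The network has a ground node, and two nodes $v^+$ and $v^-$ for each element $v$. It has three kinds of branches.

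- If $c_{vw}>0$, join $v^+$ to $w^+$ and $v^-$ to $w^-$. If $c_{vw}<0$, join $v^+$ to $w^-$ and $v^-$ to $w^+$. These branches are linear, with conductance $|c_{vw}|/C$.
- Hold the two nodes of $V_{-k}$ at potentials $\pm1/(2C)$, by branches to ground whose curves are horizontal lines.
- Join every other node to ground by a branch with the curve $y=x|x|$.

The costs are of the stated forms, and a solution exists by [1, Theorem 3]. For two solutions, all terms of (3.1) are nonnegative and hence zero. The branches to ground then show that the potentials are unique. By symmetry, $v^+$ and $v^-$ have opposite potentials.

Let $u_v$ be the potential of $v^+$, and let $U_j$ be the maximum of $|u_v|$ over the layers from $j$ onward. For $v\in V_j$ with $j>-k$, let $s_v$ be the flow from $v^+$ to ground, so that $u_v=s_v|s_v|$. Conservation of flow and the choice of $C$ give
$$|s_v|\le U_{j-1},\qquad \Big|s_v-\frac1C\sum_{w\in V_{j-1}}c_{vw}u_w\Big|\le U_j . \tag{5.1}$$
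In particular, $U_j\le U_{j-1}^2$.

A positive maximum of the potential cannot occur outside $V_{-k}$, since such a node would have positive net outflow. Hence $U_{-k}=1/(2C)$.

We follow the single-element layers by induction. If the potential in layer $j-1$ is $U_{j-1}>0$, then by (5.1) the flow to ground in layer $j$ is at least $U_{j-1}/C-U_{j-1}^2>0$. The potential there is positive, and it equals $U_j$ because $U_{j+1}\le U_j^2<U_j$. Consequently $\delta=u_o$ satisfies
$$0<\delta\le2^{-2^k},\qquad U_j\le\delta^{2^j}\quad(j\ge0).$$

Define ideal values by
$$\hat u_o=\delta,\qquad \hat s_v=\frac1C\sum_{w\in V_{j-1}}c_{vw}\hat u_w,\qquad \hat u_v=\hat s_v|\hat s_v| .$$
For $v\in V_j$ with $j\ge1$, induction gives
$$\hat s_v=\alpha_v\,C^{1-2^j}\delta^{2^{j-1}},\qquad |\hat s_v|\le\delta^{2^{j-1}} .$$

Let $E_j$ be the maximum of $|s_v-\hat s_v|/\delta^{2^{j-1}}$ over $V_j$. The function $s|s|$ has Lipschitz constant $2a$ on $[-a,a]$, and the absolute weights at any element sum to at most $C/2$. Thus (5.1) gives $E_1\le\delta$ and $E_j\le E_{j-1}+\delta$. Therefore
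$$|s_\omega-\hat s_\omega|\le r\delta\cdot\delta^{2^{r-1}},\qquad |\hat s_\omega|\ge C^{-2^r}\delta^{2^{r-1}} .$$

Choose $k$ so that $r\,2^{-2^k}<C^{-2^r}$. A value $k=O(r+\log C)$ suffices. Then $s_\omega$ is nonzero and has the sign of $\alpha_\omega$. Number the branch from $\omega^+$ to ground as branch 1 and take $c=0$. This completes the reduction. ∎

## References

1. R. T. Rockafellar. Convex programming and systems of elementary monotonic relations. *J. Math. Anal. Appl.* **19** (1967), 543–564.
2. G. J. Minty. Monotone networks. *Proc. Roy. Soc. London Ser. A* **257** (1960), 194–212.
3. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* **34** (1986), 250–256.
4. L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* **45** (2016), 1729–1761.
5. B. Cui, H. Li and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
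6. D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.* **19** (1994), 390–409.
7. J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity* **3** (1987), 90–113.
8. D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* **37** (1990), 843–862.
9. A. V. Karzanov and S. T. McCormick. Polynomial methods for separable convex optimization in unimodular linear spaces with applications. *SIAM J. Comput.* **26** (1997), 1245–1275.
10. Yu. Nesterov and A. Nemirovskii. "Interior-Point Polynomial Algorithms in Convex Programming." SIAM, Philadelphia, 1994.
11. J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.* **21** (1992), 1008–1025.
12. N. H. Josephy. Newton's method for generalized equations. Technical report, Mathematics Research Center, University of Wisconsin, 1979.
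13. S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming* **74** (1996), 79–120.
14. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* **38** (2009), 1987–2006.
15. K. Etessami, A. Stewart and M. Yannakakis. A polynomial time algorithm for computing extinction probabilities of multitype branching processes. *SIAM J. Comput.* **46** (2017), 1515–1553.
16. S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* **156** (2008), 2070–2078.
17. S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* **20** (1988), 59–65.
18. S. Basu, R. Pollack and M.-F. Roy. "Algorithms in Real Algebraic Geometry," 2nd ed. Springer, Berlin, 2006.
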